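\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\um}{\underline{m}}
\newcommand{\un}{\underline{n}}

\begin{document}
\title{The exact uniform error of density estimators on the circle based on Fej\'er polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klar, Milo\v sevi\'c and Obradovi\'c proved that the Fej\'er density estimator of order $m=n^\gamma$, $0<\gamma<1/2$, is uniformly strongly consistent. This paper determines its uniform error, bias included, almost surely and up to a factor $1+o(1)$. The formula involves only the pointwise bias and variance. It holds for every continuous non-uniform density, simultaneously for all orders $m=o(n/\log n)$, and also under ordinary smooth measurement error. We obtain a necessary and sufficient condition for consistency, and exact constants for smooth densities and for densities with corners.

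We then ask whether a data-driven order can asymptotically match the smallest uniform error over all orders. One rule does so for a class that contains all continuously differentiable non-uniform densities. No rule does so for all non-uniform Lipschitz densities.
\end{abstract}

\section{Introduction}

The uniform error of a kernel density estimator is usually split into a bias and a stochastic part. Approximation theory describes the first, and the exact size of the second has been known since Stute (1982). Adding the two can lose a constant factor, because they need not be large at the same places. This factor matters when one asks which bandwidth is best.

For circular data, Klar, Milo\v sevi\'c and Obradovi\'c (2024) studied the estimator $\hat f_{m,n}$ based on the Fej\'er kernel of order $m$. Their Theorem 3 states that $\hat f_{m,n}$ converges uniformly to a continuous density $f$, almost surely, if $m=n^\gamma$ with $0<\gamma<1/2$. We replace this statement by an exact one. Divide the circle into $m$ equal arcs, and let $b_{m,j}$ and $v_j$ be the largest absolute bias and the largest variance of the estimator on the $j$th arc. We show that the uniform error is almost surely asymptotic to the smallest $\rho\ge\max_jb_{m,j}$ such that
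\begin{equation}\label{rho}
\sum_{j=1}^m\exp\Big(-\frac{(\rho-b_{m,j})^2}{2v_j}\Big)\le1 .
\end{equation}
No smoothness beyond continuity is needed, and the order may depend on the data in any way.

Subsection \ref{sec:lit} relates this to earlier work. Section \ref{sec:main} contains the main theorem, and Subsection \ref{sec:exp} evaluates the formula for two classes of densities. Section \ref{sec:sel} treats the choice of the order. Auxiliary results are proved in two appendices.

\subsection{Overview of earlier results on the uniform error}\label{sec:lit}

On the line, a kernel estimator with bandwidth $h\to0$ is uniformly strongly consistent if $nh/\log n\to\infty$ (Devroye and Wagner, 1980). Bai et al.\ (1988) treat the sphere, and Winter (1975) gives pointwise rates for Fej\'er estimators. Without measurement error, part (a) of Theorem \ref{main} below is the expected counterpart of these results.

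The exact laws of Stute (1982) and Gin\'e and Guillou (2002) concern the centered estimator. For uniformity in the bandwidth, see Einmahl and Mason (2005) and Varron (2008). Stute also derived optimal bandwidths for smooth densities, and Corollary \ref{smooth} is a result of that kind. Korostelev and Nussbaum (1999) found the exact minimax constant over H\"older classes, which describes the least favourable densities. For deconvolution, Bissantz et al.\ (2007) give limit distributions of the maximal deviation, and Lounici and Nickl (2011) give uniform risk bounds. To our knowledge, an asymptotic equivalent of the total error at an arbitrary continuous density, as in Theorem \ref{main}(b), has not been obtained before.

Stone (1984) proved that cross-validation asymptotically matches the best bandwidth in $L^2$ for every bounded density. In the uniform norm, Gin\'e and Nickl (2010) obtain adaptive rates, and Lepski (2013) an oracle inequality up to a constant factor. Theorems \ref{select} and \ref{impossible} show that, for the Fej\'er estimator, the uniform-norm analogue of Stone's theorem holds for continuously differentiable densities and fails for Lipschitz densities.

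\section{The uniform error of the Fej\'er density estimator}\label{sec:main}

Write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_p$ for the $L^p$ norm on $[-\pi,\pi)$. Let $X_1,X_2,\ldots$ be i.i.d.\ with continuous circular density $f$ and Fourier coefficients $\phi_k=\E e^{-ikX_1}$. The Fej\'er kernel and the Fej\'er mean are
\[
K_m(y)=\frac1{2\pi}\sum_{|k|\le m}\Big(1-\frac{|k|}{m+1}\Big)e^{iky}
=\frac{\sin^2((m+1)y/2)}{2\pi(m+1)\sin^2(y/2)},\qquad \sigma_mf=K_m*f .
\]
We work in the classical error model from the start. The observations are $X_i^\star=X_i+\varepsilon_i \bmod 2\pi$, where the $\varepsilon_i$ are i.i.d.\ and independent of the $X_i$. The density $f^\star$ of $X_i^\star$ is continuous. The coefficients $\lambda_k=\E e^{-ik\varepsilon_1}$ are known, and we assume:
\begin{itemize}
\item[(E)] For some $\beta\ge0$, the sequence $k^\beta|\lambda_k|$, $k\ge1$, is bounded away from $0$ and $\infty$.
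\end{itemize}
Error-free data correspond to $\lambda_k=1$ and $\beta=0$, and wrapped Laplace errors to $\beta=2$. The estimator of Klar et al.\ (2024, Sections 2 and 4.2) is
\[
\hat f_{m,n}(\theta)=\frac1n\sum_{i=1}^nG_m(\theta-X_i^\star),\qquad
G_m(y)=\frac1{2\pi}\sum_{|k|\le m}\Big(1-\frac{|k|}{m+1}\Big)\frac{e^{iky}}{\lambda_k},\quad m\ge1 .
\]
Its expectation is $\sigma_mf$, and $\|G_m\|_2^2\asymp m^{2\beta+1}$. Put
\begin{align*}
R_{m,n}&=\|\hat f_{m,n}-f\|,& Z_{m,n}&=\hat f_{m,n}-\sigma_mf,\\
b_m&=\|\sigma_mf-f\|,& r_{m,n}&=(m^{2\beta+1}\log n/n)^{1/2}.
\end{align*}
The letters $c,C$ denote positive constants that do not depend on $m$ or $n$.

Let $I_j=[2\pi(j-1)/m,2\pi j/m]$ for $1\le j\le m$, and
\[
b_{m,j}=\max_{I_j}|\sigma_mf-f|,\qquad v_j=\max_{\theta\in I_j}\Var\hat f_{m,n}(\theta)>0 .
\]
Define $\rho_{m,n}$ as the smallest $\rho\ge b_m$ that satisfies \eqref{rho}. Equivalently,
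\begin{equation}\label{weights}
\rho_{m,n}=\min_w\max_j\Big\{b_{m,j}+\sqrt{2v_j\log(1/w_j)}\Big\},
\end{equation}
where $w$ runs through all positive vectors with $\sum_jw_j\le1$. Any nonempty set $S$ of indices contains one with $w_j\le1/|S|$, and equal weights are allowed. Hence
\begin{equation}\label{sandwich}
\min_{j\in S}\Big\{b_{m,j}+\sqrt{2v_j\log|S|}\Big\}\le\rho_{m,n}\le\max_j\Big\{b_{m,j}+\sqrt{2v_j\log m}\Big\}.
\end{equation}

The function $n\Var\hat f_{m,n}$ is bounded by $\|f^\star\|\,\|G_m\|_2^2$ and has integral $\|G_m\|_2^2-\|\sigma_mf\|_2^2$. So, for large $m$, a fixed proportion of the arcs have $v_j\ge cm^{2\beta+1}/n$. For any fixed $\gamma>0$ and all large $n$, it follows that
\begin{equation}\label{rough}
b_m\le\rho_{m,n}\le b_m+Cr_{m,n}\quad(m\le n),\qquad
\rho_{m,n}\ge cr_{m,n}\quad(n^\gamma\le m\le n).
\end{equation}
If $f$ is not uniform, then $\phi_k\ne0$ for some $k\ge1$. The $k$th Fourier coefficient of $f-\sigma_mf$ then shows that
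\begin{equation}\label{sat}
b_m\ge c/m\qquad(m\ge1).
\end{equation}
In that case $r_{m,n}=o(b_m)$ uniformly in $m\le n^{1/(2\beta+4)}$, so the last bound in \eqref{rough} extends to all $m\le n$.

\begin{theorem}\label{main}
Assume (E), and let $f$ be continuous and not uniform. With probability one, the following statements hold simultaneously for all sequences $m=m(n)$ of positive integers.
\begin{itemize}
\item[(a)] $\|\hat f_{m,n}-f\|\to0$ if and only if $m\to\infty$ and $m^{2\beta+1}\log n/n\to0$.
\item[(b)] If $m\log n/n\to0$, then $\|\hat f_{m,n}-f\|/\rho_{m,n}\to1$.
\end{itemize}
For the uniform density, (a) holds without the condition $m\to\infty$, and (b) holds if also $\liminf\log m/\log n>0$.
\end{theorem}

\begin{proof}
Let $\mathcal M=\{\lfloor e^{\sqrt i}\rfloor:i\ge0\}$, and let $\um$ be the largest element of $\mathcal M$ not exceeding $m$. Then $\um/m\to1$, the set $\mathcal M\cap[1,n]$ has $O(\log^2n)$ elements, and $\sum_{n\in\mathcal M}n^{-c}\log^2n<\infty$ for all $c>0$.

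By (E), Proposition \ref{key} in Appendix \ref{app:A} applies to $G_m$ with $h=\sigma_mf-f$. The Borel--Cantelli lemma gives constants $\delta(\epsilon)>0$ such that, almost surely, for every $\epsilon>0$ and all large $n\in\mathcal M$,
\begin{equation}\label{grid}
|R_{m,n}-\rho_{m,n}|\le\epsilon r_{m,n}\qquad\text{for all }m\in\mathcal M\text{ with }m\log n\le\delta(\epsilon)n .
\end{equation}

The Fourier coefficients of $K_m-K_{\um}$ lie in $[0,1-\um/m]$, so
$\|G_m-G_{\um}\|_2\le C(1-\um/m)m^{\beta+1/2}$. Also,
\[
Z_{\um,n}-Z_{\um,\un}=\frac1n\sum_{\un<i\le n}\big(G_{\um}(\cdot-X_i^\star)-\sigma_{\um}f\big)-\Big(1-\frac{\un}n\Big)Z_{\um,\un}.
\]
By Lemma \ref{crude} and Borel--Cantelli, almost surely, for all large $n$ and all $m\le n/\log n$,
\begin{align}
\|Z_{m,n}\|&\le Cr_{m,n},\label{noise}\\
\|Z_{m,n}-Z_{\um,\un}\|&\le Cr_{m,n}\Big(1-\frac{\um}m+\sqrt{1-\frac{\un}n}+\sqrt{\frac{m\log n}n}\Big).\label{incr}
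\end{align}
Let $\Omega_0$ be the event on which \eqref{grid}--\eqref{incr} hold eventually. It does not depend on the sequence $m(n)$.

(b) If $f$ is not uniform and $m\le n^{1/(2\beta+4)}$, then $R_{m,n}\sim b_m\sim\rho_{m,n}$ by \eqref{rough}, \eqref{sat} and \eqref{noise}. Splitting the sequence if necessary, we may therefore assume $m\ge n^\gamma$ for some $\gamma>0$. Lemma \ref{two}(i), \eqref{grid} and \eqref{incr} give
\[
|R_{m,n}-\rho_{\um,\un}|=o(b_{\um}+r_{m,n}).
\]
By \eqref{rough}, $R_{m,n}\sim\rho_{\um,\un}$ on $\Omega_0$.

It remains to show that $\rho_{\um,\un}\sim\rho_{m,n}$, which is a statement about the numerical sequence $m(n)$ alone. For this fixed sequence, we have just seen that $R_{m,n}/\rho_{\um,\un}\to1$ almost surely. Proposition \ref{key} and \eqref{rough} give $R_{m,n}/\rho_{m,n}\to1$ in probability. The claim follows.

(a) Sufficiency follows from \eqref{noise} and Fej\'er's theorem, which states that $b_m\to0$. For non-uniform $f$, \eqref{sat} and \eqref{noise} show that $m\to\infty$ is necessary.

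Suppose now that $r_{m,n}$ is bounded away from zero along a subsequence. For a small $\eta>0$, choose $l=l(n)$ with $r_{l,n}\to\eta$. Then $l\ge n^{1/(2\beta+4)}$ for large $n$, and $l\log n/n\le r_{l,n}^2$. Let $c$ be the constant in \eqref{rough}, and use \eqref{grid} with $\epsilon=c/2$. Together with \eqref{incr}, this gives
\[
\|Z_{l,n}\|\ge R_{\underline l,\un}-b_{\underline l}-C\eta^2-o(1)\ge c\eta/2-C\eta^2-o(1).
\]
If $\eta$ is small enough, then $c\eta/2>C\eta^2$, and $4(l+1)\le m+1$ eventually along the subsequence. By Lemma \ref{two}(iii), $R_{m,n}$ does not tend to zero.
\end{proof}

For error-free data, the orders $m=n^\gamma$ with $\gamma>0$ thus give a consistent estimator exactly when $\gamma<1$.

\subsection{Asymptotic expansions for the uniform error}\label{sec:exp}

Let
\[
R_n^*=\min_{m\ge1}\|\hat f_{m,n}-f\|
\]
be the error of the best order for the sample at hand, and let $m^*$ be a minimizer. One exists because $\|\hat f_{m,n}\|_2\to\infty$ as $m\to\infty$. If $f$ is not uniform, Theorem \ref{main}(a) gives first $R_n^*\to0$, and then $m^*\to\infty$ and $r_{m^*,n}\to0$. Part (b) therefore applies to $m^*$, and almost surely
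\begin{equation}\label{oracle}
R_n^*\sim\rho_{m^*,n}\ge\max(b_{m^*},cr_{m^*,n}).
\end{equation}

In this subsection, assume that $k^\beta\lambda_k\to\lambda\ne0$ as $k\to\infty$. Let $c_k$ be the Fourier coefficients of $G_m$. Riemann sums give $\sum_kc_k\bar c_{k-1}\sim\sum_k|c_k|^2$ and
\[
\|G_m\|_2^2\sim\alpha m^{2\beta+1},\qquad
\alpha=\frac{2}{\pi|\lambda|^2(2\beta+1)(2\beta+2)(2\beta+3)} .
\]
Thus the first Fourier coefficient of the probability density $G_m^2/\|G_m\|_2^2$ tends to one, so this density concentrates at zero. Uniformly in $\theta$, as $m\to\infty$,
\begin{equation}\label{var}
n\Var\hat f_{m,n}(\theta)=\alpha m^{2\beta+1}\big(f^\star(\theta)+o(1)\big).
\end{equation}
For error-free data, $\alpha=1/(3\pi)$. Define
\[
s_{m,n}(\theta)=\Big(\frac{2\alpha f^\star(\theta)\,m^{2\beta+1}\log m}n\Big)^{1/2},\qquad
Df(\theta)=\frac1{2\pi}\sum_k|k|\phi_ke^{ik\theta}.
\]
The function $Df$ is the derivative of the Hilbert transform of $f$. If $\sum_k|k\phi_k|<\infty$, for example if $f'$ is Lipschitz, dominated convergence gives
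\begin{equation}\label{voron}
(m+1)(f-\sigma_mf)\to Df\quad\text{uniformly.}
\end{equation}

\begin{corollary}\label{smooth}
Let $f$ be non-uniform with $\sum_k|k\phi_k|<\infty$. Almost surely, if $m\to\infty$ and $m\log n/n\to0$, then
\[
R_{m,n}\sim\max_\theta\Big\{\frac{|Df(\theta)|}m+s_{m,n}(\theta)\Big\}.
\]
Moreover, almost surely,
\[
\Big(\frac n{\log n}\Big)^{1/(2\beta+3)}R_n^*\to\min_{a>0}\max_\theta\bigg\{\frac{|Df(\theta)|}a+\sqrt{\frac{2\alpha a^{2\beta+1}f^\star(\theta)}{2\beta+3}}\bigg\}.
\]
\end{corollary}

\begin{proof}
Insert \eqref{var} and \eqref{voron} into \eqref{sandwich}. For the lower bound, let $S$ index the $\lfloor m/\log m\rfloor$ arcs nearest to a maximizing $\theta$. Both bounds equal the stated maximum up to $o(1/m+\|s_{m,n}\|)$. This proves the first claim, which applies in particular to $m^*$.

The maximum has the exact order $1/m+\|s_{m,n}\|$, which forces $m^*\asymp(n/\log n)^{1/(2\beta+3)}$. Substituting $m=a(n/\log n)^{1/(2\beta+3)}$ gives the second claim.
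\end{proof}

Near a corner, the bias is large on a shrinking set, and a different formula results.

\begin{corollary}\label{corner}
Suppose that there is no measurement error. Let $f$ be continuous and piecewise twice continuously differentiable, and let the jumps of $f'$ be $\Delta_1,\ldots,\Delta_q\ne0$, at the points $\theta_1,\ldots,\theta_q$, where $q\ge1$. Almost surely, if $m\to\infty$ and $m\log n/n\to0$, then
\[
R_{m,n}\sim\max\Big\{\|s_{m,n}\|,\ \max_i\max_{0\le a\le1}\Big((1-a)\frac{|\Delta_i|\log m}{\pi m}+\sqrt a\,s_{m,n}(\theta_i)\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
The derivative of $B(y)=\pi^{-1}\sum_{k\ge1}k^{-2}\cos ky$ is linear apart from a jump of size $-1$ at zero. Hence $f+\sum_i\Delta_iB(\cdot-\theta_i)$ has a Lipschitz derivative, and its Fej\'er means have error $O(1/m)$. Uniformly in $|y|\le\pi$,
\[
\pi m\,(B-\sigma_mB)(y)=\sum_{k\le m}\frac{\cos ky}k+O(1)=\log\min(m,1/|y|)+O(1).
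\]
For the last equality, replace the cosine by one for $k\le1/|y|$, and use summation by parts for the remaining terms.

Let $\theta_i$ be the corner nearest to $I_j$, and put $d_j=\max\{1,m\operatorname{dist}(I_j,\theta_i)\}$. Then
\[
b_{m,j}=\frac{|\Delta_i|}{\pi m}\big(\log(m/d_j)+O(1)\big),\qquad\sum_j\frac1{d_j}\le C\log m .
\]
Terms of size $o(\log m/m+\|s_{m,n}\|)$ can be neglected.

For the upper bound, use $w_j=1/(Cd_j\log m)$ in \eqref{weights}. An arc with $d_j=m^a\le m/\log m$ contributes the inner expression of the statement, by \eqref{var}. On all other arcs the bias is negligible, and the contribution is at most $\|s_{m,n}\|$.

For the lower bound, apply \eqref{sandwich} to the $\lfloor m/\log m\rfloor$ arcs nearest to a mode of $f$. Apply it also to the $\lfloor m^a\rfloor$ arcs nearest to $\theta_i$, for $a$ in an arbitrarily fine finite subset of $[0,1)$.
\end{proof}

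Suppose, for example, that $f$ has a single corner, located at its mode, with a jump of absolute size $\Delta$. The wrapped Laplace density is of this type. Put $b=\Delta\log m/(\pi m)$ and $s=\|s_{m,n}\|$. The error is asymptotic to $s$ if $s\ge2b$. If $s\le2b$, it is asymptotic to
\[
b+\frac{s^2}{4b}=\frac{\Delta\log m}{\pi m}+\frac{\|f\|\,m^2}{6\Delta n}.
\]
The minimum occurs at $s\sim\sqrt2\,b$, where the error is asymptotic to neither $b+s$ nor $\max(b,s)$. Almost surely,
\[
m^*\sim\Big(\frac{\Delta^2n\log n}{\pi\|f\|}\Big)^{1/3},\qquad
R_n^*\sim\frac12\Big(\frac{\Delta\|f\|\log^2n}{\pi^2n}\Big)^{1/3}.
\]

\section{Bandwidth selection for the uniform error}\label{sec:sel}

\subsection{An asymptotically optimal choice of the order}

We choose the Fej\'er estimator that is closest to a pilot estimator of smaller bias. This is the idea of the double kernel method of Devroye (1989). The pilot is tuned by pairwise comparisons, in the manner of Goldenshluger and Lepski (2011).

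For $n\ge5$ and $1\le l\le n/(3\log n)$, define
\begin{align*}
p_l&=2\hat f_{2l+1,n}-\hat f_{l,n},&
\hat\Gamma&=1+\Big\|\frac1n\sum_{i=1}^nK_{\lfloor\sqrt n\rfloor}(\cdot-X_i^\star)\Big\|,\\
u_l&=48\|G_{2l+1}\|_2\big(\hat\Gamma\log n/n\big)^{1/2},&
\Lambda_l&=\max\Big\{2u_l,\ \max_{k>l}\big(\|p_k-p_l\|-2u_k\big)\Big\},
\end{align*}
where $k$ has the same range as $l$. Let $\hat l$ minimize $\Lambda_l$, and let $\hat m$ minimize $\|\hat f_{m,n}-p_{\hat l}\|$ over $1\le m\le n$, taking the smallest minimizers. Write $E_m(f)$ for the uniform distance from $f$ to the trigonometric polynomials of degree at most $m$.

\begin{theorem}\label{select}
Assume (E), and let $f$ be continuous and not uniform. Then $R_{\hat m,n}=O(R_n^*)$ almost surely. If $E_m(f)=o(b_m)$, then
\[
\frac{\|\hat f_{\hat m,n}-f\|}{\min_{m\ge1}\|\hat f_{m,n}-f\|}\to1\quad\text{a.s.}
\]
The condition $E_m(f)=o(b_m)$ holds if $f$ is continuously differentiable. It also holds if $f$ is Lipschitz and its Hilbert transform is not.
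\end{theorem}

\begin{proof}
By the error-free case of Theorem \ref{main}(a), $\hat\Gamma\to1+\|f^\star\|$ almost surely. Since $\|G_m\|_2$ increases with $m$, Lemma \ref{crude} shows that, almost surely for large $n$, we have $\|p_l-\E p_l\|\le u_l$ for all $l$. The operator $2\sigma_{2l+1}-\sigma_l$ has norm at most $3$ and reproduces polynomials of degree $l$. Thus $\|\E p_l-f\|\le4E_l(f)$, and consequently $\Lambda_l\le\max\{2u_l,8E_l(f)\}$.

By definition, $\|p_k-p_l\|\le\Lambda_k+\Lambda_l$ for all $k,l$. For every $l$, this gives
\[
\|p_{\hat l}-f\|\le2\Lambda_l+u_l+4E_l(f)\le5u_l+20E_l(f).
\]
Since $m^*=o(n/\log n)$, the definition of $\hat m$ yields
\begin{equation}\label{excess}
R_{\hat m,n}\le R_n^*+2\|p_{\hat l}-f\|\le R_n^*+Cr_{l,n}+40E_l(f).
\end{equation}
Taking $l=m^*$ and using $E_l(f)\le b_l$ and \eqref{oracle} proves the first claim.

Now let $E_m(f)=o(b_m)$. Fix $t\in(0,1)$ and take $l=\lfloor tm^*\rfloor$. Lemma \ref{two}(ii) gives $b_{m^*}\ge(t-o(1))b_l$, so $E_l(f)=o(R_n^*)$. By \eqref{oracle} and \eqref{excess},
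$\limsup R_{\hat m,n}/R_n^*\le1+C\sqrt t$. Let $t\to0$.

Finally, Jackson's theorem gives $E_m(f)=o(1/m)$ for continuously differentiable $f$, and $E_m(f)=O(1/m)$ for Lipschitz $f$ (Zygmund, 1959, Chapter III). In the first case, use \eqref{sat}. In the second, it suffices that $mb_m\to\infty$. If this fails, then $(m+1)(f-\sigma_mf)$ has a weak$^*$ limit point in $L^\infty$. Its Fourier coefficients are $|k|\phi_k$, so the Hilbert transform of $f$ is Lipschitz.
\end{proof}

The densities of Corollary \ref{corner} are covered, since they are Lipschitz and have $b_m\asymp\log m/m$.

\subsection{Impossibility for Lipschitz densities}

A selection rule is any sequence of measurable functions $\tilde m_n(X_1,\ldots,X_n)$ with values in the positive integers. The next result shows that continuous differentiability cannot be relaxed to a Lipschitz condition, even with a known constant.

\begin{theorem}\label{impossible}
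Suppose that there is no measurement error. There are absolute constants $c_*>0$ and $L<\infty$ with the following property. For every selection rule there is a positive, non-uniform density $f$ with Lipschitz constant at most $L$ such that
\begin{equation}\label{fail}
P_f\big(R_{\tilde m_n,n}>(1+c_*)R_n^*\big)>1/3
\end{equation}
for infinitely many $n$.
\end{theorem}

The proof hides a spike at one of many locations, a standard device in nonparametric testing (Ingster and Suslina, 2003). This must be done infinitely often within one Lipschitz density. The difficulty is that each spike can increase $\|Df\|$, and a large $\|Df\|$ makes later spikes irrelevant. We therefore place small spikes on an oscillation $Q$ for which, at the critical order, $m\|Q-\sigma_mQ\|$ exceeds its limit $\|DQ\|$. Each oscillation governs the error at one sample size, but stays below the next oscillation at the next.

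\begin{proof}
Let $O_n$ be the set of continuous densities that satisfy \eqref{fail}. For fixed data, $R_{\tilde m_n,n}$, $R_n^*$ and the likelihood are continuous in $f$ with respect to $\|\cdot\|$. By Fatou's lemma, $O_n$ is open in the space of continuous densities.

Appendix \ref{app:B} defines a nonempty class of \emph{admissible} densities, which are positive and non-uniform and have a common Lipschitz constant $L$. It also specifies $c_*$. By Lemma \ref{step}, every neighbourhood of an admissible density contains an admissible element of $O_n$ for all large $n$.

Start with a closed ball around an admissible density that contains only positive, non-uniform densities. Inductively choose $n_1<n_2<\ldots$ and nested closed balls, with admissible centres and positive radii tending to zero, such that the $k$th ball lies in $O_{n_k}$. Their common point is the required density.
\end{proof}

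\section{Concluding remarks}

Throughout the range of consistency, the pointwise bias and variance of the Fej\'er estimator determine its uniform error to first order at every continuous non-uniform density. Proposition \ref{key} is not specific to this kernel. It gives the corresponding approximation in probability for the Dirichlet, de la Vall\'ee Poussin and Jackson kernels as well.

Theorem \ref{main} does not cover errors with exponentially decreasing Fourier coefficients, and part (b) does not cover the uniform density with $m=n^{o(1)}$. Theorem \ref{impossible} is proved only for error-free data. The numerical constants in Section \ref{sec:sel} were chosen to simplify the proofs and have not been tuned for small samples.

\part*{Appendix}
\appendix

\section{Auxiliary results for Section \ref{sec:main}}\label{app:A}

The first lemma rests on the classical Cauchy--Schwarz bound for de la Vall\'ee Poussin kernels.

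\begin{lemma}\label{two}
Let $1\le l\le m$ and $t=(l+1)/(m+1)$. Then
\begin{itemize}
\item[(i)] $\|\sigma_mf-\sigma_lf\|\le\sqrt{1-t^2}\,b_l$;
\item[(ii)] $b_m\ge tb_l-2E_l(f)$;
\item[(iii)] $R_{m,n}\ge\frac12\|Z_{l,n}\|-b_m$ if $t\le1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $H=K_m-tK_l$, so that
\[
H(y)=\frac{\sin((m+l+2)y/2)\,\sin((m-l)y/2)}{2\pi(m+1)\sin^2(y/2)} .
\]
Since $\int_{-\pi}^\pi\sin^2(ky/2)/\sin^2(y/2)\,dy=2\pi k$, the Cauchy--Schwarz inequality gives $\|H\|_1\le\sqrt{1-t^2}$. The Fourier coefficients of $H$ equal $1-t$ for $|k|\le l$. Hence $H*p=(1-t)p$ for polynomials $p$ of degree at most $l$, and
\[
\sigma_mf-\sigma_lf=H*(f-\sigma_lf),\qquad
\sigma_mf-f=t(\sigma_lf-f)+\big(H*f-(1-t)f\big).
\]
The first identity gives (i). The last bracket is unchanged when $f$ is replaced by $f-p$, which gives (ii).

For (iii), use $K_l*Z_{m,n}=K_m*Z_{l,n}$ to write
\[
K_l*(\hat f_{m,n}-f)=(1-t)Z_{l,n}+tK_l*Z_{l,n}+K_l*(\sigma_mf-f).
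\]
Thus $R_{m,n}\ge(1-2t)\|Z_{l,n}\|-b_m$.
\end{proof}

We use three published inequalities. In the first two, $\xi$ is a sum of independent centered variables bounded by $U$ in absolute value, and $v=\Var\xi$.
\begin{itemize}
\item \emph{Bernstein} (Boucheron et al., 2013, Chapter 2). For $y>0$,
\[
P(\xi>\sqrt{2vy}+Uy/3)\le e^{-y}.
\]
The maximum of $N$ such sums has expectation at most $\sqrt{2v\log N}+U\log N/3$.
\item \emph{Kolmogorov} (Ledoux and Talagrand, 1991, Lemma 8.1). For every $\gamma>0$ there is $C_\gamma$ such that
\[
P(\xi>t)\ge\exp\big(-(1+\gamma)t^2/(2v)\big)\quad\text{if }t\ge C_\gamma\sqrt v\text{ and }tU\le v/C_\gamma .
\]
\item \emph{Talagrand} (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $Y_1,\ldots,Y_n$ be i.i.d., and let $W=\max_{j\le N}\sum_i\psi_j(Y_i)$, where $\E\psi_j(Y_1)=0$, $|\psi_j|\le U$ and $n\Var\psi_j(Y_1)\le1$. Then
\[
P(|W-\E W|\ge t)\le2\exp\big(-t^2/(2+4U\E W+3Ut)\big).
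\]
\end{itemize}
A trigonometric polynomial $p$ of degree at most $m$, $m\ge1$, satisfies
\begin{equation}\label{poly}
\|p\|\le\sqrt m\,\|p\|_2,\qquad\|p'\|_2\le m\|p\|_2,\qquad\|p'\|\le m\|p\| .
\end{equation}
The first two bounds follow from Parseval's identity, and the third is Bernstein's inequality for polynomials (Zygmund, 1959, Chapter X).

\begin{lemma}\label{crude}
Let $Y_i$ be i.i.d.\ with bounded density $g$. Let $G$ be a real trigonometric polynomial of degree at most $m\le n$, and let $k\le n$. With probability at least $1-14n^{-5}$,
\[
\Big\|\sum_{i=1}^k\big(G(\cdot-Y_i)-G*g\big)\Big\|\le8\|G\|_2\big(\sqrt{k\|g\|\log n}+\sqrt m\log n\big).
\]
\end{lemma}

\begin{proof}
By \eqref{poly}, the norm is at most twice the maximum over $7m$ equidistant points. At each point, apply Bernstein's inequality to both signs, with $v\le k\|g\|\|G\|_2^2$, $U=2\sqrt m\|G\|_2$ and $y=6\log n$.
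\end{proof}

The next lemma combines a crude second moment bound with concentration, an idea used by Frieze (1990) for random graphs.

\begin{lemma}\label{maxima}
For every $\kappa\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$. Let $Y_i$ be i.i.d., and let $\xi_j=\sum_{i=1}^n\psi_j(Y_i)$, $1\le j\le N\le n$, have mean zero and variance one. Suppose that $|\psi_j|\le\eta/\sqrt{\log n}$, and that $|\Cov(\xi_j,\xi_k)|\le\eta$ for $j\ne k$. Then
\[
P\Big(\max_j\xi_j\le\sqrt{2\log N}-2\kappa\sqrt{\log n}\Big)\le2n^{-\kappa^2/3}.
\]
\end{lemma}

\begin{proof}
Let $W=\max_j\xi_j$ and $\eta\le1/11$. Then $0\le\E W\le2\sqrt{\log n}$, and Talagrand's inequality gives
\begin{equation}\label{conc}
P\big(|W-\E W|\ge\kappa\sqrt{\log n}\big)\le2n^{-\kappa^2/3}.
\end{equation}
It suffices to show that $t=\sqrt{2\log N}$ satisfies $t\le\E W+\kappa\sqrt{\log n}$. We may assume $t>\kappa\sqrt{\log n}$.

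Put $\gamma=\kappa^2/10$. For small $\eta$ and large $n$, the inequalities of Kolmogorov and Bernstein give
\[
N^{-1-\gamma}\le P(\xi_j>t)\le N^{-1+\gamma},\qquad P(\xi_j+\xi_k>2t)\le N^{-2+\gamma}\quad(j\ne k).
\]
The number of indices with $\xi_j>t$ therefore has mean at least $N^{-\gamma}$ and second moment at most $2N^\gamma$. By Cauchy--Schwarz, $P(W>t)\ge n^{-3\gamma}/2$. For large $n$ this exceeds the bound in \eqref{conc}, which proves the claim.
\end{proof}

\begin{proposition}\label{key}
Let $\mathcal G$ be a bounded, equicontinuous family of circular densities, and let $0<\epsilon<1$. There are $\delta,c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\log n\le\delta n$. Let $G(y)=(2\pi)^{-1}\sum_{|k|\le m}c_ke^{iky}$ be real and nonconstant, with
\begin{equation}\label{flat}
m\max_k|c_k|^2\le n^\delta\|G\|_2^2 .
\end{equation}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ with density $g\in\mathcal G$, and put $Z=n^{-1}\sum_iG(\cdot-Y_i)-G*g$. For any continuous function $h$, define $\rho$ as in \eqref{rho}, with $h_j=\max_{I_j}|h|$ in place of $b_{m,j}$ and with $v_j=\max_{I_j}\Var Z$. Then
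\[
P\Big(\big|\,\|Z+h\|-\rho\,\big|>\epsilon\|G\|_2\sqrt{\log n/n}\Big)\le n^{-c}.
\]
\end{proposition}

\begin{proof}
By scaling, assume $\|G\|_2=1$. Put $r=\sqrt{\log n/n}$ and $\Gamma=\sup_{g\in\mathcal G}\|g\|$. In this proof, $C$ depends only on $\Gamma$. We have $\|G\|\le\sqrt m$ and $\sqrt m\log n/n\le\sqrt\delta\,r$, and we may assume $2m\le n$. The functions
\[
V=n\Var Z=G^2*g-(G*g)^2
\]
are bounded by $\Gamma$. They are equicontinuous, because $\|G^2\|_1=1$ and $\|G\|_1\le\sqrt{2\pi}$. Put $w_j=\exp(-(\rho-h_j)^2/(2v_j))$, so that
\begin{equation}\label{level}
\sum_jw_j\le1,\qquad h_j+\sqrt{2v_j\log(1/w_j)}=\rho\quad\text{for all }j.
\end{equation}
We choose first $\kappa$ small, then $\eta$ according to Lemma \ref{maxima}, and then $\delta$ small.

\emph{Upper bound.} Place $q=\lceil1/\kappa\rceil$ equidistant points in each arc. At the points of $I_j$, apply Bernstein's inequality with
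\[
y_j=\log\frac2{w_j+1/m}+\kappa^2\log n\le2\log n .
\]
Outside an event of probability $2qn^{-\kappa^2}$, all these points satisfy
\[
|Z|\le Cr\qquad\text{and}\qquad|Z|\le\rho-h_j+C(\kappa+\sqrt\delta)r .
\]
By \eqref{poly}, the value of $Z$ anywhere in $I_j$ differs by at most $2\pi\kappa\|Z\|$ from its value at one of the points of $I_j$. This gives first $\|Z\|\le Cr$, and then
\[
\|Z+h\|\le\rho+C(\kappa+\sqrt\delta)r\le\rho+\epsilon r .
\]

\emph{Lower bound.} Suppose first that $\rho\le\|h\|+\epsilon r/2$. At a fixed maximizer of $|h|$, Bernstein's inequality gives $|Z|\le\epsilon r/2$ with probability at least $1-2n^{-\kappa^2}$. This suffices.

Now let $\rho>\|h\|+\epsilon r/2$. Then $\sum_jw_j=1$ by the minimality of $\rho$, and the indices with $w_j\ge1/(2m)$ have total weight at least $1/2$. Split these indices into at most $C\log n$ classes, within which the weights differ by at most a factor $2$. The class $S_0$ of largest total weight satisfies
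\begin{equation}\label{class}
1/w_j\le C|S_0|\log n\qquad(j\in S_0).
\end{equation}
For $j\in S_0$, \eqref{level} gives $\epsilon r/2<\sqrt{2v_j\log(2m)}$. Hence $nv_j\ge\epsilon^2/8$ and $2m\ge n^{\epsilon^2/(8\Gamma)}$. Choose $x_j\in I_j$ and a sign $e_j$ with $e_jh(x_j)=h_j$. By equicontinuity, $V(x_j)=(1+o(1))nv_j$ uniformly in $j\in S_0$. The variables
\[
\xi_j=e_jZ(x_j)/\sqrt{\Var Z(x_j)},\qquad j\in S_0,
\]
have summands bounded by $C\epsilon^{-1}\sqrt{m/n}\le\eta/\sqrt{\log n}$.

Next we count the strongly correlated pairs. For fixed $x$, the function $p(y)=n\Cov(Z(x),Z(y))$ is the convolution of $G$ with $\{G(x-\cdot)-G*g(x)\}g$. So $p$ is a trigonometric polynomial of degree at most $m$, and by \eqref{flat},
\[
\|p\|_2^2\le\max_k|c_k|^2\,\Gamma V(x)\le\Gamma^2n^\delta/m .
\]
The maximum of $p^2$ on an arc is at most its average plus its variation there. With \eqref{poly}, this gives
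\[
\sum_{j=1}^m\max_{I_j}p^2\le\frac m{2\pi}\|p\|_2^2+2\|p\|_2\|p'\|_2\le3\Gamma^2n^\delta .
\]
Each $\xi_j$ thus has absolute correlation above $\eta$ with at most $C\epsilon^{-4}\eta^{-2}n^\delta$ of the others. A greedy choice gives a nonempty set $S\subset S_0$ that contains no such pair and has $|S_0|\le C\epsilon^{-4}\eta^{-2}n^\delta|S|$. By \eqref{class}, for large $n$,
\[
\log(1/w_j)\le\log|S|+2\delta\log n\qquad(j\in S).
\]
By Lemma \ref{maxima}, with probability at least $1-2n^{-\kappa^2/3}$, some $j\in S$ has
\[
\xi_j\ge\sqrt{2\log(1/w_j)}-2(\kappa+\sqrt\delta)\sqrt{\log n}.
\]
For this $j$, \eqref{level} and $\rho-h_j\le Cr$ give
\[
e_j(Z+h)(x_j)\ge\rho-C(\kappa+\sqrt\delta)r-o(r)\ge\rho-\epsilon r .
\]
The proposition follows with $c=\kappa^2/4$.
\end{proof}

\section{Auxiliary results for Section \ref{sec:sel}}\label{app:B}

There is no measurement error in this appendix. Write $B_mg=g-\sigma_mg$. Fix an infinitely differentiable function $\zeta$ supported in $(-1,1)$, with $\int\zeta=0$ and $\zeta(0)=\|\zeta\|=1$. Put
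\[
T=10^6,\qquad d=100\eta,\qquad A=1/\eta,\qquad c_*=d/10,\qquad L=2A,
\]
where $\eta>0$ is a sufficiently small constant that depends only on $\zeta$.

Let $f_0(\theta)=(1+a\cos\theta)/(2\pi)$, where $(1-a)/(1+a)=3\eta^2/4$. Let $I$ be an open arc around $\pi$ on whose closure $\cos\theta<0$ and $\eta^2/2<f_0/\|f_0\|<\eta^2$. Call a positive, infinitely differentiable density $g$ \emph{admissible} if there is a nonempty open arc $J\subset I$ such that
\begin{itemize}
\item[(i)] $g=f_0$ on $J$, and $\|g'\|\le2A$;
\item[(ii)] $\eta^2/2<g/\|g\|<\eta^2$ on $\bar I$;
\item[(iii)] $\|Dg\|<0.9A$, $\ |Dg|<1$ outside $I$, and $-1<Dg<0$ on $\bar J$.
\end{itemize}
Since $Df_0=a\cos\theta/(2\pi)$, the density $f_0$ is admissible with $J=I$.

\begin{lemma}\label{step}
Let $g$ be admissible, and let $(\tilde m_n)$ be a selection rule. For all large $n$ there is an admissible density $g_n$ that satisfies \eqref{fail}, and $\|g_n-g\|\to0$.
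\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Put $a_0=25/54$. Choose integers $M=M(n)\asymp(n/\log n)^{1/3}$ such that, with $\tau=A/M$,
\begin{equation}\label{M}
\Big(\frac{4\|g\|M\log M}{3\pi n}\Big)^{1/2}\sim a_0\tau .
\end{equation}
Fix an infinitely differentiable function $\chi$ with support in $J$ and values in $[0,1]$. Require that it equals one on an open arc $J_1$ and vanishes on the closure of an open arc $J_2\subset J$. Let $\mathcal U$ be the set of multiples of $2\pi/M$ in a fixed closed subarc of $J_1$, so that $|\mathcal U|\asymp M$. Define
\[
Q(\theta)=\tau\chi(\theta)\Big(\cos M\theta-\frac{\cos3M\theta}{27}-\mu_M\Big),\qquad
\psi_u(\theta)=d\tau\,\zeta\big(TM(\theta-u)\big),\quad u\in\mathcal U,
\]
where $\mu_M\to0$ is chosen so that $\int Q=0$. The candidates for $g_n$ are
\[
g^\circ=g-Q\qquad\text{and}\qquad g^u=g-Q-\psi_u,\quad u\in\mathcal U .
\]
They converge uniformly to $g$. All estimates below are uniform in $u$.

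The operators $D$ and $B_m$ multiply Fourier coefficients by $|k|$ and $\min(1,|k|/(m+1))$. These multipliers have Lipschitz constants $1$ and $1/(m+1)$, and the Fourier coefficients of $\chi$ decrease rapidly. Write $x=(m+1)/M$. Uniformly in $\theta$, and in $m\ge\sqrt M$ with $x\le3$, we obtain
\begin{align*}
DQ&=A\chi\big(\cos M\theta-\tfrac19\cos3M\theta\big)+o(1),\\
B_mQ&=\tau\chi\big(\min(1,1/x)\cos M\theta-\tfrac1{27}\cos3M\theta\big)+o(\tau).
\end{align*}
For $0\le t\le1/9$, the function $\cos y-t\cos3y=(1+3t)\cos y-4t\cos^3y$ is odd and increasing in $\cos y$. Its norm is therefore $1-t$. Put $q(x)=\min(1,1/x)-1/27$, and note that $q(2)=a_0$. Then
\begin{equation}\label{Q}
\|DQ\|=\tfrac89A+o(1),\quad\|B_mQ\|=q(x)\tau+o(\tau),\quad B_mQ(u)=q(x)\tau+o(\tau).
\end{equation}

For the spikes and $x\le3$, we have
\begin{equation}\label{spike}
\|\sigma_m\psi_u\|\le\|K_m\|\,\|\psi_u\|_1\le d\tau/T,\qquad\|D\psi_u\|+\|\psi_u'\|\le C_\zeta dTA .
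\end{equation}
The bound on $D\psi_u$ follows by summing the moduli of its Fourier coefficients. Outside $J_1$, we have $D\psi_u\to0$ uniformly, by \eqref{voron} and $(m+1)K_m(y)\le1/(2\pi\sin^2(y/2))$.

Take $\eta$ so small that $\eta+C_\zeta dT<1/90$. On $J$, each candidate then has $|D(\cdot)|<0.9A$ and derivative at most $2A$ in modulus, for large $n$. Outside $J$ and on $\bar J_2$, each candidate equals $g$, and its image under $D$ equals $Dg+o(1)$. Hence all candidates are admissible for large $n$, with $J_2$ in place of $J$.

\emph{Step 2: Upper bounds for the best order.} Put $\nu(x)=a_0\sqrt{x/2}$. By \eqref{var} and \eqref{M}, for each candidate and $m\asymp M$,
\begin{equation}\label{nu}
\big(2\Var\hat f_{m,n}(\theta)\log m\big)^{1/2}=\nu(x)\tau\sqrt{g(\theta)/\|g\|}+o(\tau).
\end{equation}
Proposition \ref{key} applies to the family of admissible densities, and $r_{m,n}\asymp\tau$. For $2\le x\le3$, add the absolute bias under $g^u$ to \eqref{nu}. By (ii), (iii), \eqref{voron}, \eqref{Q} and \eqref{spike}, the sum divided by $\tau$ is at most $d/T+o(1)$ plus
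\[
\begin{cases}
\nu(x)+\eta/2&\text{outside }I,\\
0.45+\eta&\text{on }I\setminus J,\\
q(x)+d+3\eta/2&\text{on }J.
\end{cases}
\]
Under $g^\circ$ the terms containing $d$ are absent. We have $0.45<a_0$ and $3\eta/2+d/T<d/40$.

Use $x=2$ under $g^\circ$. Under $g^u$, let $x\to2+4d$, where both $\nu(x)$ and $q(x)+d$ are at most $a_0+d/2$. By \eqref{sandwich} and Proposition \ref{key}, with probability tending to one,
\begin{equation}\label{best}
R_n^*\le(a_0+d/40)\tau\ \text{ under }g^\circ,\qquad
R_n^*\le(a_0+21d/40)\tau\ \text{ under }g^u .
\end{equation}

\emph{Step 3: Large orders fail under $g^\circ$.} We claim that, with probability tending to one,
\begin{equation}\label{large}
R_{m,n}\ge(a_0+d/10)\tau\qquad\text{for all }m\text{ with }x>2+d .
\end{equation}
Under $g^\circ$ we have $b_m\le4\tau$ for all $m\ge M$. Fix a large $K$. Apply \eqref{sandwich} to the $\lfloor m/\log m\rfloor$ arcs nearest to a mode of $g$. By \eqref{nu}, this gives $\rho_{m,n}\ge(\nu(x)-o(1))\tau$ uniformly in $1\le x\le K$.

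Proposition \ref{key} and a union bound now give $R_{m,n}\ge(\nu(x)-o_P(1))\tau$ simultaneously for the orders $m\in\mathcal M$ in this range. By Lemmas \ref{two}(i) and \ref{crude}, passing from $\um$ to $m$ changes the error by $o_P(\tau)$, uniformly in $2\le x\le K$. Since $\nu(2+d)>a_0+d/10$, this proves \eqref{large} for $x\le K$.

For $x>K$, Lemma \ref{two}(iii) with $l=\lfloor KM/5\rfloor$ gives
\[
R_{m,n}\ge\tfrac12(R_{l,n}-4\tau)-4\tau\ge\big(\tfrac12\nu(K/5)-6-o_P(1)\big)\tau .
\]
This suffices if $K$ is large enough.

\emph{Step 4: Small orders fail under $g^u$.} We claim that, with probability tending to one,
\begin{equation}\label{small}
R_{m,n}\ge(a_0+7d/10)\tau\qquad\text{for all }m\text{ with }x\le2+d .
\end{equation}
For $m<\sqrt M$, Lemma \ref{crude} and \eqref{sat}, applied to $g$, give $R_{m,n}\ge c/\sqrt M-C\tau$ with probability tending to one. This is larger than $\tau$ for large $n$.

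For $m\ge\sqrt M$ we have $B_mg(u)<0$, by (iii) and \eqref{voron}. Moreover, $q(x)\ge a_0-d/4$ for $x\le2+d$. By \eqref{Q} and \eqref{spike},
\[
\hat f_{m,n}(u)-g^u(u)\ge Z_{m,n}(u)+\big(a_0+3d/4-d/T-o(1)\big)\tau .
\]
The kernel $K_m$ is the average of the Dirichlet kernels of orders $0,\ldots,m$. Hence $Z_{m,n}(u)=(m+1)^{-1}\sum_{k\le m}W_k$, with centered variables $W_k$ that do not depend on $m$ and satisfy $\E W_k^2\le C(k+1)/n$. Therefore
\[
\E\max_{m\le3M}|Z_{m,n}(u)|\le\sum_{k\le3M}\frac{\E|W_k|}{k+1}\le C\sqrt{M/n}=o(\tau),
\]
and \eqref{small} follows.

\emph{Step 5: The spike cannot be detected.} Let $\ell_u$ be the likelihood ratio of the sample under $g^u$ with respect to $g^\circ$. The spikes have integral zero and disjoint supports, so $\E_{g^\circ}\ell_u\ell_{u'}=1$ for $u\ne u'$. By (ii) and \eqref{M}, for large $n$,
\[
\log\E_{g^\circ}\ell_u^2\le n\int\frac{\psi_u^2}{g^\circ}
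\le(4+o(1))\frac{d^2}{T\eta^2}\,\frac{n\tau^2}{M\|g\|}
\le\frac{8d^2}{T\eta^2}\log M=0.08\log M .
\]
The average of the $\ell_u$ thus has variance at most $M^{0.08}/|\mathcal U|\to0$. So the uniform mixture of the sample distributions under the $g^u$ approaches the sample distribution under $g^\circ$ in total variation.

If $P_{g^\circ}(\tilde m_n+1>(2+d)M)\ge1/2$, take $g_n=g^\circ$ and compare \eqref{large} with \eqref{best}. Otherwise, some $u$ satisfies $P_{g^u}(\tilde m_n+1\le(2+d)M)\ge1/2-o(1)$. Then take $g_n=g^u$ and compare \eqref{small} with \eqref{best}. In both cases, $R_{\tilde m_n,n}>(1+d/10)R_n^*$ with probability at least $1/2-o(1)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bai, Z. D., Rao, C. R. and Zhao, L. C. (1988). Kernel estimators of density function of directional data. \emph{J. Multivariate Anal.} 27, 24--39.
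\item Bissantz, N., D\"umbgen, L., Holzmann, H. and Munk, A. (2007). Non-parametric confidence bands in deconvolution density estimation. \emph{J. R. Stat. Soc. B} 69, 483--506.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Devroye, L. (1989). The double kernel method in density estimation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 25, 533--580.
\item Devroye, L. and Wagner, T. J. (1980). The strong uniform consistency of kernel density estimates. In \emph{Multivariate Analysis V}, 59--77. North-Holland.
\item Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.
\item Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81, 171--175.
\item Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 907--921.
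\item Gin\'e, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. \emph{Bernoulli} 16, 1137--1163.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Klar, B., Milo\v sevi\'c, B. and Obradovi\'c, M. (2024). Nonparametric estimation on the circle based on Fej\'er polynomials. arXiv:2411.19138.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.
\item Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5, 1099--1118.
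\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lepski, O. (2013). Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. \emph{Ann. Statist.} 41, 1005--1034.
\item Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. \emph{Ann. Statist.} 39, 201--231.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
\item Stute, W. (1982). A law of the logarithm for kernel density estimators. \emph{Ann. Probab.} 10, 414--422.
\item Varron, D. (2008). A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. \emph{Electron. J. Stat.} 2, 1043--1064.
\item Winter, B. B. (1975). Rate of strong consistency of two nonparametric density estimators. \emph{Ann. Statist.} 3, 759--766.
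\item Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge University Press.
\end{list}

\end{document}
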